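\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\erf}{erf}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Ultrametric OGP of the \emph{symmetric} binary perceptron -- a short proof of the union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
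\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

In \cite{Sto26b}, Stojnic bounds the constraint density at which the \emph{symmetric binary perceptron} (SBP) acquires an $s$-level ultrametric \emph{overlap gap property} ($ult_s$-OGP). The bound has a combinatorial factor, given by an entropy maximization, and a probabilistic factor, given by an $s$-fold nested integral. It is derived by adding solutions, and then levels, one at a time.

We give a short proof for all levels, cluster sizes, overlaps and margins at once. Instead of sorting the admissible tuples by their sign patterns, we pool all of them into one distribution. This distribution is feasible for the entropy program, and a single use of the arithmetic--geometric mean inequality then bounds the number of tuples. A one-step induction identifies the nested integral. The resulting inequality holds in every finite dimension with no error term, and the argument also forbids an interval around each overlap. As a separate complement, we reduce the entropy program, which has $2^{k-1}$ unknowns for $k$ solutions, to a convex program in $s$ unknowns.

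\vspace*{0.2in}\noindent{\bf Index Terms: Symmetric binary perceptron; ultrametric OGP; first moment method; maximum entropy}.

\section{Introduction}

Binary perceptrons are among the simplest neural network models in which finding weights appears to be much harder than showing that they exist. Much of their theory therefore concerns the geometry of the solution set, and in particular which configurations of solutions it fails to contain. This paper simplifies the proof of one such result.

\subsection{SBP milestones}

The SBP was introduced by Aubin, Perkins and Zdeborov\'a \cite{APZ19}. Its capacity is given by the first moment \cite{APZ19,PX21,ALS21} and is about $1.8159$ at margin $\kappa=1$. Known efficient algorithms stop earlier. As $\kappa\to0$, the algorithm of \cite{BS20} reaches densities of order $\kappa^2$, whereas the capacity is of order $1/\log(1/\kappa)$. A prediction for the algorithmic threshold, based on parametric random duality theory (RDT), is made in \cite{Sto26a}.

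\subsection{Related prior work}

\subsubsection{Overlap gaps}

An OGP says that tuples of solutions with certain overlaps are absent; see the survey \cite{Gam21}. For $k$ equidistant SBP solutions, Baldassi, Della Vecchia, Lucibello and Zecchina \cite{BDLZ20} proved first moment bounds for $k\le4$. Gamarnik, K{\i}z{\i}lda\u{g}, Perkins and Xu \cite{GKPX22} treated $k=2,3$ at $\kappa=1$ and large $k$ at small $\kappa$, and derived barriers for stable algorithms. For equidistant tuples of any size, the first moment exponent is expressed through a Lagrange multiplier in \cite{BBM25,MP26}.

Ultrametric trees of solutions appear in the branching OGP of Huang and Sellke \cite{HS22}; see also \cite{HSS26}. The bound that concerns us is Theorem~1 of \cite{Sto26b}, and we know of no other derivation of it for general $s$. At $\kappa=1$, the numerical evaluations in \cite{Sto26b} give $1.6578$, $1.6219$ and $1.6131$ for $s=1,2,3$.

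\subsubsection{Entropy counting}

The counts in \cite{BDLZ20,Sto26b} follow the method of types \cite[Ch.~11]{CT06}. One sorts tuples by the frequencies of their sign patterns, describes the possible frequencies, estimates the size of each class, and keeps the largest class. It is classical in information theory that this sorting can be avoided when the constraints are convex. Massey \cite{Mas74} bounds the size of a set of binary words by the entropy of their pooled letters, and Csisz\'ar \cite{Csi84} proves a Sanov bound with no prefactor for convex sets. Our counting step is an application of their idea, and we prove it in full.

\subsection{Our contributions in context}

The derivation in \cite{Sto26b} works through $k=2,3,4,5$, builds the constraint matrices by a block recursion in $k$, and adjusts their right-hand sides for each tree. It then computes the Gaussian factor for $s=1,2,3$ and obtains general $s$ by analogy. We replace this as follows.

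\begin{itemize}
\item The count becomes the single line (\ref{eq:amgm}). It uses no type classes, multinomial estimates, Lagrange multipliers or recursion in $k$, and it does not use the tree. It also avoids the factor $(n+1)^{2^{k-1}}$ that the textbook bound on the number of types would cost.

\item The nested integral is identified for all $s$ by one induction step. The two identities used in this step also appear in \cite{Sto26b}. The saving comes from applying them to a single cluster in an external field, so that the $s$-fold integral is never expanded.

\item Together these give Theorem~\ref{thm:main}, which contains \cite[Theorem~1]{Sto26b}. Corollary~\ref{cor:window} extends it from exact overlaps to intervals.

\item Theorem~\ref{thm:dual}, which is not needed for the proof, removes the exponential cost of evaluating the bound. It extends the one-level formulas of \cite{BBM25,MP26} to every $s$.
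\end{itemize}

The whole proof is in Section~\ref{sec:proof}. The sections before it fix the notation and recall the quantities in the statement.

\section{SBP -- setup}

Fix $\kappa>0$ and let $G\in\mR^{m\times n}$ have independent standard normal entries. The SBP is the feasibility problem
\begin{equation}\label{eq:sbp}
\cS(G,\kappa,\alpha):\qquad \mbox{find }\ \bx\in\Big\{-\tfrac1{\sqrt n},\tfrac1{\sqrt n}\Big\}^n\ \mbox{ such that }\ \|G\bx\|_\infty\le\kappa .
\end{equation}
In asymptotic statements, $n\to\infty$ and $m/n\to\alpha$. We write $\one$ for an all-ones column vector, $z$ for a standard normal variable, and $\log$ for the natural logarithm. The entropy of a probability vector $\nu$ is $H(\nu)=-\sum_\sigma\nu(\sigma)\log_2\nu(\sigma)$. We use the conventions $0\log 0=0$ and $0^0=1$.

\section{Ultrametric OGP}

\subsection{Ult-OGP definitions}

Fix $s\ge1$ and sequences $\bq$ and $\bk$ with
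\[
1=q_0>q_1>\dots>q_s>q_{s+1}=0,\qquad 1=k_0<k_1<\dots<k_s=k,
\]
where each $d_i=k_i/k_{i-1}$ is an integer. Put $\Delta_i=q_i-q_{i+1}$. The \emph{level-$i$ clusters} are the $k/k_i$ consecutive blocks of size $k_i$ in $\{1,\dots,k\}$. The ultrametric overlap matrix is
\begin{equation}\label{eq:Q}
Q=\sum_{i=0}^s\Delta_iJ_i,\qquad J_i=I_{k/k_i}\otimes\one_{k_i}\one_{k_i}^T .
\end{equation}
Thus $Q_{ab}=q_i$ when the smallest cluster containing $a$ and $b$ has level $i$. The admissible tuples form the set
\[
\cX=\Big\{X\in\big\{-\tfrac1{\sqrt n},\tfrac1{\sqrt n}\big\}^{n\times k}\ :\ X^TX=Q\Big\}.
\]
Let $\cA$ be the event that, for some $X\in\cX$, every column of $X$ solves (\ref{eq:sbp}). Following \cite{Sto26b}, the SBP exhibits $ult_s$-OGP if $\mP(\cA)\to0$ for some $\bk$ and $\bq$, and $\alpha_{ult_s}(\kappa)$ is the infimum of the densities at which it does.

\subsubsection{The entropy program}

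Let $W_j$ be the set of words $w\in\{\pm1\}^j$ with $w_1=+1$. The program of \cite{Sto26b} normalizes the first solution to have all signs positive and splits the coordinates according to the signs of the others. Its unknowns are the relative sizes $a_w\ge0$ of the resulting cells, for $w\in W_1\cup\dots\cup W_k$. Its constraints say that each cell is the union of its two parts and that the overlaps are correct:
\begin{equation}\label{eq:cells}
a_{+}=1,\qquad a_w=a_{w+}+a_{w-}\quad(w\notin W_k),\qquad
\sum_{w\in W_j:\,w_i=w_j}a_w=\frac{1+Q_{ij}}2\quad(i<j\le k).
\end{equation}
The combinatorial factor $h=h^{(s)}_{\bq}(\bk)$ is the maximum of $1+H\big((a_w)_{w\in W_k}\big)$ subject to (\ref{eq:cells}).\footnote{In \cite{Sto26b} this system is written $A^{(\bk)}_{eq}\mathbf a=\mathbf b^{(\bk)}_{eq}$, after solving for the words of length at most $3$ and eliminating one dependent unknown of each greater length. For $k=4$, the unknowns $\mathbf a_1,\dots,\mathbf a_8$ there belong to the words ${+}{-}{-}{+}$, ${+}{-}{+}{+}$, ${+}{+}{-}{+}$, ${+}{-}{-}{-}$, ${+}{-}{+}{-}$, ${+}{+}{-}{-}$, ${+}{+}{+}{+}$, ${+}{+}{+}{-}$. The vectors $\mathbf b^{(\bk)}_{eq}$ are printed only for particular $\bk$, and some of the displays have index misprints. We follow the general rule explained in the text of \cite{Sto26b}, which is (\ref{eq:cells}), with the entropy and the normalization taken over the finest cells.}

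The first two conditions say that $(a_w)_{w\in W_k}$ is the law of a random word and that the other unknowns are its marginals. The third then says that $\mE w_iw_j=Q_{ij}$. Multiplying the word by an independent fair sign preserves these products and adds one bit of entropy. Every \emph{even} law, meaning one with $\nu(\sigma)=\nu(-\sigma)$, arises in this way. Hence
\begin{equation}\label{eq:h}
h=\max\big\{H(\nu)\ :\ \nu\mbox{ is an even law on }\{\pm1\}^k,\ \ \mE_\nu\,\sigma\sigma^T=Q\big\}.
\end{equation}
The program is always feasible: choose level $i$ with probability $\Delta_i$, and give each level-$i$ cluster an independent fair sign.

\subsubsection{The nested integral}

For a function $f\ge0$ on $\mR$ and $v\in[0,\infty)^s$, define
\begin{equation}\label{eq:T}
f_0=f,\qquad f_i(t)=\mE\Big[f_{i-1}\big(t+\sqrt{v_i}\,z\big)^{d_i}\Big]\quad(1\le i\le s),\qquad \cT_v[f]=f_s(0).
\end{equation}
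Set
\begin{equation}\label{eq:c}
c_0=\frac1{\Delta_0},\qquad c_i=-\frac{r_{i-1}^2}{\Delta_i^{-1}+k_ir_{i-1}}\quad(1\le i\le s),\qquad\mbox{where}\quad r_i=\sum_{j=0}^ik_jc_j .
\end{equation}
We will see that $c_1,\dots,c_s$ are well defined and negative. The probabilistic factor $p=p^{(s)}_{\bq}(\bk)$ is
\begin{equation}\label{eq:p}
p=\frac{\cT_{(-c_1,\dots,-c_s)}[\phi]}{\sqrt{\det Q}},\qquad
\phi(t)=\int_{-\kappa}^{\kappa}e^{-c_0x^2/2+tx}\frac{dx}{\sqrt{2\pi}} .
\end{equation}
In the notation of \cite{Sto26b}, our $c_i$ is $c_{w(i+1)}$. The function $\phi$ appears there in the evaluated form
\[
\phi(t)=\frac{e^{D^2/2}}{2\sqrt{c_0}}\Big(\erf\frac{D+E}{\sqrt2}-\erf\frac{D-E}{\sqrt2}\Big),\qquad D=\frac t{\sqrt{c_0}},\quad E=\sqrt{c_0}\,\kappa,
\]
with the $k$ factors $1/\sqrt{c_0}$ moved in front of the integrals.

\subsection{All levels of ultrametricity at once -- $ult_s$-OGP}
\label{sec:proof}

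\subsubsection{Combinatorial factor}
\label{sec:count}

We show that, for every $n$,
\begin{equation}\label{eq:count}
|\cX|\le2^{nh}.
\end{equation}
We may assume that $\cX$ is nonempty. List all $n|\cX|$ rows of all the matrices $\sqrt nX$ with $X\in\cX$, and let $\nu(\sigma)$ be the fraction of the list equal to $\sigma$. The law $\nu$ is even because $\cX=-\cX$. Its second moment matrix is the average of $X^TX$ over $\cX$, which is $Q$. So $H(\nu)\le h$ by (\ref{eq:h}).

Let $\pi(X)=\prod_{\ell=1}^n\nu(\sqrt nX_{\ell,:})$ be the probability that $n$ independent rows drawn from $\nu$ form the matrix $\sqrt nX$. Each $\sigma$ occurs $n|\cX|\nu(\sigma)$ times in the list. The arithmetic--geometric mean inequality therefore gives
\begin{equation}\label{eq:amgm}
\frac1{|\cX|}\ \ge\ \frac1{|\cX|}\sum_{X\in\cX}\pi(X)\ \ge\ \prod_{X\in\cX}\pi(X)^{1/|\cX|}\ =\ \prod_\sigma\nu(\sigma)^{n\nu(\sigma)}\ =\ 2^{-nH(\nu)}\ \ge\ 2^{-nh},
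\end{equation}
which is (\ref{eq:count}).

\subsubsection{Probabilistic factor}

We show that
\begin{equation}\label{eq:box}
p=\mP\big(\|\bg\|_\infty\le\kappa\big)\qquad\mbox{for }\bg\sim N(0,Q).
\end{equation}
Define positive definite $k_i\times k_i$ matrices by $Q_0=\Delta_0$ and $Q_i=I_{d_i}\otimes Q_{i-1}+\Delta_i\one\one^T$, so that $Q_s=Q$. Let $\phi_i$ be the iterates (\ref{eq:T}) used in (\ref{eq:p}). We claim that
\begin{equation}\label{eq:ind}
Q_i^{-1}\one=r_i\one\qquad\mbox{and}\qquad
\phi_i(t)=\int_{[-\kappa,\kappa]^{k_i}}e^{-\frac12\bx^TQ_i^{-1}\bx+t\one^T\bx}\frac{d\bx}{(2\pi)^{k_i/2}} .
\end{equation}
For $i=0$ this holds by definition. Suppose that it holds for $i-1$. Then $r_{i-1}$ is an eigenvalue of a positive definite matrix, so $r_{i-1}>0$ and $c_i<0$. Apply the rank-one inversion formula
\[
(B+\Delta\one\one^T)^{-1}=B^{-1}-\frac{B^{-1}\one\one^TB^{-1}}{\Delta^{-1}+\one^TB^{-1}\one}
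\]
with $B=I_{d_i}\otimes Q_{i-1}$ and $\Delta=\Delta_i$. Since $B^{-1}\one=r_{i-1}\one$, it reads
\[
Q_i^{-1}=B^{-1}+c_i\one\one^T .
\]
Multiplying by $\one$ gives the first claim. For the second, $\phi_{i-1}(t)^{d_i}$ is the integral in (\ref{eq:ind}) with $B^{-1}$ in place of $Q_i^{-1}$. Replacing $t$ by $t+\sqrt{-c_i}\,z$ and averaging over $z$ multiplies the integrand by $e^{-c_i(\one^T\bx)^2/2}$, which turns $B^{-1}$ into $Q_i^{-1}$. This proves (\ref{eq:ind}). Taking $i=s$ and $t=0$, and dividing by $\sqrt{\det Q}$, gives (\ref{eq:box}).

\subsubsection{The union bound}

\begin{theorem}\label{thm:main}
Let $\kappa>0$ and $s\ge1$. For all $\bk$ and $\bq$ as above, and all $m,n\ge1$,
\begin{equation}\label{eq:finite}
\mP(\cA)\le2^{nh}p^m .
\end{equation}
Consequently, as stated in \cite[Theorem~1]{Sto26b}, for every $\bk$,
\begin{equation}\label{eq:main}
\alpha_{ult_s}(\kappa)\ \le\ \inf_{\bq}\left(-\frac{h^{(s)}_{\bq}(\bk)\log2}{\log p^{(s)}_{\bq}(\bk)}\right)\ =:\ \bar\alpha_{ult_s}(\kappa;\bk).
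\end{equation}
\end{theorem}

\begin{proof}
For $X\in\cX$, the $m$ rows of $GX$ are independent $N(0,Q)$ vectors. By (\ref{eq:box}), the probability that all columns of $X$ are solutions is $p^m$. Summing over $X$ and using (\ref{eq:count}) gives (\ref{eq:finite}). By (\ref{eq:box}) we also have $0<p<1$. So the right side of (\ref{eq:finite}) tends to zero whenever $\alpha>-h\log2/\log p$, which gives (\ref{eq:main}).
\end{proof}

With exact overlaps, $\cX$ can be empty for arithmetic reasons, for instance when $q_1$ is irrational. Read literally, the definition of $ult_s$-OGP can then be met vacuously. Our proof does not rely on this. In fact (\ref{eq:main}) remains true if the definition requires an interval of forbidden overlaps, as in \cite{GKPX22}.

\begin{corollary}\label{cor:window}
Define $\cX_\epsilon$ and $\cA_\epsilon$ like $\cX$ and $\cA$, but require only that $X^TX$ be within $\epsilon$ of $Q$ in every entry. If $\alpha>-h\log2/\log p$, then $\mP(\cA_\epsilon)\to0$ exponentially fast for some $\epsilon>0$.
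\end{corollary}

\begin{proof}
Let $h_\epsilon$ be the maximum in (\ref{eq:h}) with the moment constraint relaxed in the same way. Let $p_\epsilon$ be the supremum of the probability in (\ref{eq:box}) over covariance matrices within $\epsilon$ of $Q$. An average of matrices within $\epsilon$ of $Q$ is within $\epsilon$ of $Q$. So Section~\ref{sec:count} gives $|\cX_\epsilon|\le2^{nh_\epsilon}$, and hence $\mP(\cA_\epsilon)\le2^{nh_\epsilon}p_\epsilon^m$. As $\epsilon\downarrow0$, we have $h_\epsilon\to h$, because $H$ is continuous and any limit point of maximizers is feasible in (\ref{eq:h}). Also $p_\epsilon\to p$, because the Gaussian density on the box is continuous in the covariance at the positive definite matrix $Q$. Thus $2^{h_\epsilon}p_\epsilon^\alpha<1$ for small $\epsilon$.
\end{proof}

\subsection{Cost of numerical evaluations}

The exponential size of the entropy program limits the computations in \cite{Sto26b} to $k\le12$. The next result shows that both factors come from the same scalar recursion (\ref{eq:T}). For $s=1$ it is the annealed formula of \cite[Eq.~(15)]{MP26}; see also \cite[Section~2.1]{BBM25}. The proof is the usual duality for maximum entropy \cite[Ch.~12]{CT06}, together with an argument that nonnegative multipliers suffice.

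\begin{theorem}\label{thm:dual}
Let $u(t)=\mP(|t+\sqrt{\Delta_0}\,z|\le\kappa)$ and $\rho_i=1+\sum_{j=1}^i(k_j-k_{j-1})q_j$. Then
\begin{equation}\label{eq:dual}
p=\cT_{(\Delta_1,\dots,\Delta_s)}[u],\qquad
h\log2=\min_{\theta\in[0,\infty)^s}\Big(\log\cT_\theta[2\cosh]-\frac k2\sum_{i=1}^s\theta_i\rho_i\Big),
\end{equation}
and the function being minimized is convex.
\end{theorem}

\begin{proof}
For $1\le i\le s$, attach an independent $N(0,v_i)$ variable to each level-$i$ cluster. Let $y_a$ be the sum of these variables over the clusters containing $a$. Then $\by\sim N(0,\sum_{i\ge1}v_iJ_i)$, and integrating one level at a time gives $\cT_v[f]=\mE\prod_af(y_a)$. For $v_i=\Delta_i$, adding independent $N(0,\Delta_0)$ noise to each $y_a$ produces an $N(0,Q)$ vector. So the formula for $p$ follows from (\ref{eq:box}).

For $f=2\cosh$, the same identity gives
\[
\cT_\theta[2\cosh]=\sum_{\sigma\in\{\pm1\}^k}\mE\,e^{\by^T\sigma}=\sum_{\sigma\in\{\pm1\}^k}\exp\Big(\frac12\sum_{i=1}^s\theta_i\,\sigma^TJ_i\sigma\Big).
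\]
Hence the objective in (\ref{eq:dual}), which we call $\Phi(\theta)$, is smooth and convex. Let $\mu_\theta$ be the even law proportional to the terms of the last sum. Since $\operatorname{tr}(J_iQ)=k\rho_i$, every $\nu$ feasible in (\ref{eq:h}) satisfies
\begin{equation}\label{eq:gibbs}
\Phi(\theta)=-\mE_\nu\log\mu_\theta(\sigma)\ \ge\ H(\nu)\log2
\end{equation}
by Jensen's inequality, with equality if $\nu=\mu_\theta$. It remains to find $\theta\ge0$ for which $\mu_\theta$ is feasible.

Keeping only the term $\sigma=\one$ shows that $\Phi(\theta)\ge\frac k2\sum_i\theta_i(k_i-\rho_i)$. Since $\rho_i<k_i$ for $i\ge1$, $\Phi$ has a minimizer $\theta$ on $[0,\infty)^s$. By the symmetries of the tree, $\mE_{\mu_\theta}\sigma_a\sigma_b$ depends only on the level $i$ of the smallest cluster containing $a$ and $b$. Call this value $\hat q_i$, and put $\hat q_{s+1}=0$. Set $e_0=0$ and
\[
e_i=\frac2k\,\frac{\partial\Phi}{\partial\theta_i}(\theta)=\sum_{j=1}^i(k_j-k_{j-1})(\hat q_j-q_j)\qquad(1\le i\le s).
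\]
By minimality, $e_i\ge0$, and $e_i>0$ forces $\theta_i=0$.

Suppose that the largest $e_i$ is positive. From $e_i\ge e_{i-1}$ we get $\hat q_i\ge q_i$. We also have $\hat q_{i+1}\le q_{i+1}$, from $e_i\ge e_{i+1}$ if $i<s$ and by definition if $i=s$. Hence $\hat q_i>\hat q_{i+1}$. On the other hand, $\theta_i=0$ implies $\hat q_i=\hat q_{i+1}$. Indeed, for $i<s$ the law $\mu_\theta$ is then invariant under permuting the level-$(i-1)$ clusters inside a level-$(i+1)$ cluster. For $i=s$, the level-$(s-1)$ clusters are then independent and have mean zero. This contradiction shows that every $e_i$ vanishes. So $\hat q_i=q_i$ for all $i$, and $\mu_\theta$ is feasible.
\end{proof}

Evaluating $\cT_\theta[2\cosh]$ needs no numerical integration. Its $i$-th iterate is a linear combination of the functions $e^{jt}$ with $|j|\le k_i$, and the Gaussian average multiplies the coefficient of $e^{jt}$ by $e^{\theta_ij^2/2}$. So $\Phi(\theta)$ takes $O(k^2)$ elementary operations. For the tree $\bk=[1,4,12,24]$, which \cite{Sto26b} proposes but does not evaluate, three unknowns replace $2^{23}$. We have not carried out new numerical evaluations.

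\section{Conclusion}

We proved the ultrametric OGP bound of \cite{Sto26b} for every level and every tree, using one mean inequality and one induction. The proof gives an inequality in every finite dimension and extends to intervals of overlaps. We also reduced the combinatorial factor to a convex minimization with one unknown per level. The conjectures of \cite{Sto26b} that link these bounds to parametric RDT and to the algorithmic threshold are not addressed here. Formula (\ref{eq:dual}) should allow the comparison with RDT to be tested on much larger trees.

\end{document}
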